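# Contrastive Continual Learning Is *e*-Competitive with Joint Training

Claude

*Autonomous unpublished manuscript*

## Abstract

A contrastive continual learner fits each new task with a contrastive loss and protects earlier tasks by distilling from its previous model. The existing guarantee for this framework deteriorates exponentially with the number of tasks $T$ and makes no comparison with joint training. We determine exactly how much the framework can lose against joint training. For every class of encoders closed under concatenation, and for arbitrary tasks in arbitrary order, the distillation coefficient $\lambda_t=t-1$ gives a final contrastive error of at most $R_T$ times the optimal joint loss, where $R_1=1$ and $R_{T+1}=\exp(R_T/e)$. These ratios increase to $e$, and no rule for choosing the coefficients, however adaptive, improves on $R_T$ for any $T$. We also determine the ratio of every fixed schedule up to a universal constant. A constant coefficient loses $\Theta(T/\log T)$, while $\lambda_t=c(t-1)$ loses $\Theta(c^T/T)$ for every $c>1$. Finally, the guarantee persists with an unlabeled buffer and an encoder whose sizes do not depend on $T$, at the cost of a single generalization term.

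## 1 Introduction

In continual learning, a model meets its tasks one at a time and is evaluated on all of them at the end. The usual reference point is joint training, which has the supervision of all tasks at once. A central question about any continual method is how far it can fall behind this reference.

Contrastive continual learning (Cha et al., 2021) trains an encoder with a contrastive loss on the current task and a distillation loss that preserves the previous encoder's similarity judgments. Each teacher was itself distilled from an imperfect teacher, so errors might compound. Wen et al. (2024) gave performance guarantees for this framework, bounding the final test loss by a combination of the training losses. Their weights grow like $\alpha^T$ with $\alpha\approx1.76$, although the test loss in their setting never exceeds $T\log(1+e^2)$. Their analysis led them to CILA, an algorithm whose adaptive distillation coefficient stays near one. It leaves open whether errors really compound, whether the learner comes close to joint training, and which coefficient is best.

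In this paper, we answer these questions for encoder classes closed under concatenation. Our analysis tracks the divergence from the current model to a jointly trained encoder that the learner never sees. With the right coefficient, distillation adds nothing to the bound on this divergence. An extra term in the potential function then gives the sharp constant at every horizon.

Our contributions are as follows. (1) We prove that the optimal competitive ratio against joint training, over all adaptive coefficient rules, is exactly $R_T<e$. (2) We characterize the ratio of every fixed schedule within a factor $4e$, and show that $\lambda_t=t-1$ is the only schedule that is $e$-competitive at all horizons. (3) We extend the upper bound to finite samples, a fixed buffer and a fixed encoder width.

## 2 Related Work

**Continual learning.** Sharp analyses of forgetting mostly concern linear models. Evron et al. (2022) treat realizable continual regression as a sequence of projections. Levinstein et al. (2025) obtain the optimal rate for that problem under random task orders by increasing an isotropic regularizer over time. Peng et al. (2026) prove recovery guarantees for distillation in nonlinear regression with a shared true predictor, and note that their bound is informative for a small number of the most recent tasks. Our results weight all tasks equally and assume neither a shared optimum nor a random order. Hess et al. (2026) observe that distillation can fall short of large-scale replay in representation quality. Our lower bound exhibits a worst-case shortfall that no tuning of the coefficient removes.

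**Contrastive learning.** We use the tuple formulation of Arora et al. (2019), which Wen et al. (2024) carried over to task sequences. Theirs is the closest work to ours. Their bounds hold for arbitrary encoders and are expressed through realized training losses. Ours use the fact that the encoders minimize those losses, and are expressed through the joint optimum.

**Knowledge distillation.** Distillation from the previous model is a standard continual learning tool (Li and Hoiem, 2017). Khan and Swaroop (2021) show that, on all past inputs, it reproduces retraining exactly for unconstrained generalized linear models. Their argument needs the gradient of the old objective to vanish at the teacher, which can fail under constraints such as normalization. Charikar et al. (2024) and Mulgund and Pabbaraju (2025) use Pythagorean inequalities over convex classes to analyze one round of teaching. The latter also discuss convex combinations of models and Carathéodory's theorem. Our upper bound combines the three-point identity for Bregman divergences (Chen and Teboulle, 1993) with a change-of-measure inequality familiar from PAC-Bayes theory (Catoni, 2007). Our lower bounds borrow the use of shrinking convex sets from nested convex body chasing (Bansal et al., 2018), and the idea of building an instance around prescribed iterates from performance estimation (Taylor et al., 2017).

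## 3 Problem Setup

An encoder $f$ maps inputs to unit vectors. A tuple $\omega=(x,x_0,x_1,\dots,x_K)$ consists of an anchor $x$, a positive $x_0$ and $K$ negatives. Task $t$ is an arbitrary distribution $P_t$ over tuples. At temperature $\tau>0$, define the logits and the similarity distribution by

$$
z_i(f;\omega)=f(x)^\top\big(f(x_i)-f(x_0)\big)/\tau,\qquad p(f;\omega)=\operatorname{softmax}(z_0,\dots,z_K).
$$

We usually omit $\omega$. The tasks of Wen et al. (2024) are a special case with $\tau=1$.

**Contrastive loss.** Let $\ell(f)=-\log p_0(f)$ and $L_{\rm con}(f;P)=\mathbb E_P\,\ell(f)$. We call $q(f)=1-p_0(f)$, the probability assigned to the negatives, the *contrastive error*. The indicator that some negative ranks at least as high as the positive is at most $2q$. Moreover,

$$
q\le\ell\le(1+\ell_{\max})\,q,\qquad \ell_{\max}=\log(1+Ke^{2/\tau}).\tag{1}
$$

**Distillation loss.** Let $L_{\rm dis}(f;g,P)=\mathbb E_P[-p(g)\cdot\log p(f)]$. This loss does not depend on which candidate is the positive. The training loss at task $t$ is

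$$
L_t(f)=L_{\rm con}(f;P_t)+\lambda_t\sum_{j<t}k_{tj}\,L_{\rm dis}(f;f_{t-1},P_j),\tag{2}
$$

where $\lambda_t>0$ and the weights $k_{tj}>0$ sum to one. This is the form used in the proofs of Wen et al. Unless stated otherwise, $k_{tj}=1/(t-1)$. The learner takes $f_t$ to be any minimizer of $L_t$ over a class $\mathcal F$. We assume throughout that minimizers exist and that all quantities are measurable.

**Encoder class.** For $\theta\in[0,1]$, the concatenation $f\oplus_\theta g=(\sqrt{1-\theta}\,f,\sqrt\theta\,g)$ is again an encoder, with logits $(1-\theta)z(f)+\theta z(g)$. We call $\mathcal F$ *closed* if it is closed under these operations. For example, networks with any finite number of weighted parallel branches form a closed class, whatever the architecture of a branch. Section 5.3 replaces this by a fixed number of branches.

We evaluate the final model through

$$
L_{\rm test}(f)=\sum_{t=1}^TL_{\rm con}(f;P_t),\qquad \mathrm{Err}(f)=\sum_{t=1}^T\mathbb E_{P_t}q(f),\qquad \mathrm{OPT}=\inf_{f\in\mathcal F}L_{\rm test}(f).
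$$

Joint training guarantees $\mathrm{Err}\le\mathrm{OPT}$. The *competitive ratio* of a learner at horizon $T$ is the supremum of $\mathrm{Err}(f_T)/\mathrm{OPT}$ over all $K$, $\tau$, closed classes and sequences of $T$ tasks.

## 4 Theoretical Analysis

We begin by relating two consecutive models on one tuple. In the following lemma, $p$ plays the role of the teacher, $p'$ of the student and $p^*$ of the jointly trained encoder. Let $p^+=(1,0,\dots,0)$ denote the true label.

**Lemma 1.** *Let $p,p',p^*$ be probability vectors on $\{0,\dots,K\}$, with $p'$ and $p^*$ positive. Put $q=1-p_0$ and $q'=1-p_0'$. For every $\delta\ge0$,*

$$
\begin{aligned}
\mathrm{KL}(p'\|p^*)+(1-e^{-\delta})q'&\le \mathrm{KL}(p\|p^*)+\delta q+\langle p'-p,\ \log p'-\log p^*\rangle,\\
\mathrm{KL}(p'\|p^*)+q'&\le-\log p^*_0+\langle p'-p^+,\ \log p'-\log p^*\rangle .
\end{aligned}
$$

The two inner products are the rates at which the distillation loss and the contrastive loss decrease when the student's logits move toward those of $p^*$. Accordingly, for an encoder $u$, define

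$$
\mathrm{gap}_t(u)=-\frac{d}{d\theta}L_t(f_t\oplus_\theta u)\Big|_{\theta=0}.
$$

If $f_t$ minimizes $L_t$ over a closed class containing $u$, then $\mathrm{gap}_t(u)\le0$. Summing Lemma 1 over tasks gives the first half of our main theorem. All proofs are in the appendix.

**Theorem 1.** *Let $R_1=1$ and $R_{t+1}=\exp(R_t/e)$. For every $T\ge1$, the following hold.*

*(1) Upper bound: Let $\lambda_t=t-1$. For arbitrary encoders $f_1,\dots,f_T$ and $u$,*

$$
\mathrm{Err}(f_T)\le R_T\,L_{\rm test}(u)+\sum_{t=1}^T\mathrm{gap}_t(u).
$$

*In particular, on every closed class the learner satisfies*

$$
\mathrm{Err}(f_T)\le R_T\cdot\mathrm{OPT}<e\cdot\mathrm{OPT}.
$$

*(2) Lower bound: Suppose that $\lambda_t$ and the weights $k_{tj}$ are chosen by any deterministic rule, which may depend on $T$, $\tau$, $\mathcal F$, $P_1,\dots,P_t$ and $f_1,\dots,f_{t-1}$. Then the competitive ratio is at least $R_T$. This holds already for supervised tasks with three classes each and one negative, drawn from a class other than the anchor's.*

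The number $R_T$ is Euler's power tower of $e^{1/e}$, of height $T-1$. For instance, $R_2\approx1.44$, $R_5\approx1.99$ and $R_{10}\approx2.29$. Errors therefore need not compound: any number of rounds of distillation costs less than a factor $e$. The optimal coefficient requires no knowledge of the horizon or the data.

The proof uses only that the achievable logits form a convex set, so it also covers output distillation for softmax classifiers with this property. It applies verbatim when the $P_t$ are finite measures of unequal mass. Since $P_t$ may include pairs of classes from different tasks, it covers class-incremental objectives as well.

By (1), the test loss itself is at most $e(1+\ell_{\max})\,\mathrm{OPT}$. At moderate temperatures, an additive bound is more informative. Define the *conflict* between the tasks as

$$
\Delta=\mathrm{OPT}-\sum_{t=1}^T\inf_{f\in\mathcal F}L_{\rm con}(f;P_t).
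$$

This is what joint training itself pays for using one encoder in place of $T$ separate ones.

**Corollary 1.** *On a closed class with $\lambda_t=t-1$,*

$$
\frac{L_{\rm test}(f_T)}T\le\frac{\mathrm{OPT}}T+\sqrt{2(1+Ke^{2/\tau})\,\frac\Delta T}.
$$

In particular, if the tasks share a minimizer, then the learner is exactly as good as joint training. The next result shows that the assumption on the class in Theorem 1 cannot be dropped.

**Proposition 1.** *For every $r>0$, there are a temperature, two tasks and a class of three encoders on which $\mathrm{Err}(f_2)>r\cdot\mathrm{OPT}$ for every $\lambda_2>0$.*

Allowing concatenations of the same three encoders brings the ratio down to at most $e^{1/e}$.

## 5 Further Discussion on the Distillation Coefficient

### 5.1 Analysis of fixed schedules

We next quantify the cost of any other choice of coefficients. Fix a positive schedule $\lambda=(\lambda_2,\lambda_3,\dots)$ with uniform weights $k_{tj}$, and let $\rho_T(\lambda)$ be its competitive ratio. Put $w_1=1$ and $w_t=(t-1)/\lambda_t$, which is the weight of the new task relative to one old task. Define

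$$
\Gamma_T=\max_{1\le t\le T}\ \max(1,w_t)\prod_{s=t+1}^T\max(1,1/w_s).
$$

**Theorem 2.** *For every schedule and every $T\ge2$,*

$$
\frac1{2e}\cdot\frac{\Gamma_T}{\log(1+\Gamma_T)}\ \le\ \rho_T(\lambda)\ \le\ 2\cdot\frac{\Gamma_T}{\log(1+\Gamma_T)}.
$$

*Moreover, $\rho_T(\lambda)\le e$ for all $T$ if and only if $\lambda_t=t-1$ for all $t\ge2$.*

The two ways of missing the optimum behave differently. Too little distillation contributes one factor to $\Gamma_T$, whereas the factors from too much distillation multiply.

**Example 1.** For a constant coefficient $\lambda$, only finitely many $w_s$ are below one. Hence $\Gamma_T=(T-1)/\lambda$ for large $T$, and $\rho_T=\Theta(T/\log T)$.

**Example 2.** Let $\lambda_t=c(t-1)$. If $c\le1$, then $\Gamma_T=1/c$ and the ratio is bounded. If $c>1$, then $\Gamma_T=c^{T-1}$ and $\rho_T=\Theta(c^T/T)$. Exponential growth in $T$ thus does occur, and it begins immediately above the optimal schedule.

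### 5.2 Adaptive coefficients of bounded size

The preceding lower bounds use low temperatures, where all losses are small. Bounded coefficients also fail in absolute terms at $\tau=1$, even when they are chosen adaptively.

**Example 3.** Let $\tau=K=1$ and $T=2N$, and let $\nu=4\bar\lambda/N\le1$ for a given $\bar\lambda>0$. Each task has two classes of one point each, and the negative comes from the other class. Let $\mathcal F$ contain the encoders for which, for some $\theta\in[0,1]$, the two points of task $t$ have inner product $2\theta-1$ when $t\le N$ and $1-\nu\theta$ when $t>N$. This class is closed.

**Proposition 2.** *In Example 3, every rule with $\lambda_t\le\bar\lambda$, with any weights $k_{tj}$, ends by mapping the two classes of each of the first $N$ tasks to the same vector. It has $L_{\rm test}(f_T)-\mathrm{OPT}\ge0.28\,T-2\bar\lambda$. The schedule $\lambda_t=t-1$ has $L_{\rm test}(f_T)-\mathrm{OPT}\le6\sqrt{\bar\lambda T}$.*

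This applies to the CILA rule evaluated on the losses of Section 3. That rule takes the larger of one and $\kappa$ times the ratio of accumulated distillation loss to accumulated contrastive loss. At $\tau=K=1$, this ratio is at most $\log(1+e^2)/\log(1+e^{-2})<17$.

### 5.3 Learning with a fixed buffer and a fixed width

So far, the learner has used the past input distributions and an encoder of unbounded width. Both can be replaced by finite objects. Let $\mathcal G$ be any family of encoders, such as the networks of one architecture, and let

$$
\mathcal F_W=\Big\{(\sqrt{\alpha_1}\,g_1,\dots,\sqrt{\alpha_W}\,g_W):\ g_i\in\mathcal G,\ \alpha_i\ge0,\ \textstyle\sum_i\alpha_i=1\Big\}.
$$

We identify a list of tuples with its empirical distribution.

> **Algorithm 1: Distillation on an unlabeled reservoir**
>
> **Input:** buffer size $m$, sample size $n\ge m$, width $W=K(n+m)+1$.
>
> For $t=1,2,\dots$:
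>
> 1. Draw a fresh sample $S_t$ of $n$ independent tuples from $P_t$.
> 2. Let $f_t$ minimize $L_{\rm con}(f;S_t)+(t-1)L_{\rm dis}(f;f_{t-1},\mathcal M_{t-1})$ over $\mathcal F_W$. The second term is absent for $t=1$.
> 3. Draw a uniformly random injection $\iota:[m]\to[n]$. Form $\mathcal M_t$ by overwriting each slot $i$ of $\mathcal M_{t-1}$, independently with probability $1/t$, with tuple $\iota(i)$ of $S_t$.

Step 3 is a form of reservoir sampling (Vitter, 1985). The buffer need not record classes or which candidate is positive. Let

$$
\mathfrak R_m(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\frac1m\sum_{i=1}^m\sum_{l=1}^K\sigma_{il}\;g(x^i)^\top\big(g(x^i_l)-g(x^i_0)\big),
$$

where the $m$ tuples are independent draws from $\bar P=\frac1T\sum_tP_t$ and the $\sigma_{il}$ are independent uniform signs.

**Theorem 3.** *Let $\mathrm{OPT}$ be taken over $\bigcup_{W'}\mathcal F_{W'}$. For every fixed sequence of $T$ tasks, Algorithm 1 satisfies*

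$$
\frac{\mathbb E\,\mathrm{Err}(f_T)}T\le R_T\,\frac{\mathrm{OPT}}T+\frac{\mathfrak R_m(\mathcal G)}{\sqrt2\,\tau}.
$$

Although the buffer is reused in every round, its sampling error is paid once, and only for the complexity of a single branch. For finite $\mathcal G$, for example, $\mathfrak R_m(\mathcal G)\le2\sqrt{2K\log|\mathcal G|/m}$. The guarantee holds even when $T\gg m$, so that most tasks have no tuple in the buffer.

## 6 Conclusion

On classes closed under concatenation, the optimal competitive ratio of contrastive continual learning is $R_T<e$, and $\lambda_t=t-1$ attains it. Constant coefficients lose a nearly linear factor, and coefficients that are too large by a fixed factor lose an exponential one.

These are worst-case statements about the objective (2), in which teacher and student share a temperature and distillation uses past inputs. They do not say that constant coefficients are poor on short benchmarks, and the lower bounds do not apply to methods that also replay old labels. For networks trained by gradient methods, Theorem 1 reduces the question to controlling $\sum_t\mathrm{gap}_t(u)$, which we leave open.

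# Appendix

## A Proof of Lemma 1

Expanding the divergences gives the three-point identity

$$
\langle p'-p,\log p'-\log p^*\rangle=\mathrm{KL}(p'\|p^*)-\mathrm{KL}(p\|p^*)+\mathrm{KL}(p\|p').\tag{3}
$$

By Jensen's inequality, $\sum_ip_ih_i\le\mathrm{KL}(p\|p')+\log\sum_ip_i'e^{h_i}$ for every vector $h$. Take $h_i=a\mathbf 1\{i\ne0\}$ and use $\log(1+y)\le y$. This gives, for every real $a$,

$$
aq\le\mathrm{KL}(p\|p')+(e^a-1)q'.\tag{4}
$$

With $a=-\delta$, we get $\mathrm{KL}(p\|p')\ge(1-e^{-\delta})q'-\delta q$. Substituting into (3) proves the first claim. For the second, apply (3) with $p=p^+$, and use $\mathrm{KL}(p^+\|p^*)=-\log p_0^*$ and $\mathrm{KL}(p^+\|p')=-\log p_0'\ge q'$. ∎

## B Proofs of the Upper Bounds

Fix an encoder $u$, and write $p^t=p(f_t)$ and $p^*=p(u)$. The gradient of $-p\cdot\log\operatorname{softmax}(z)$ in $z$ is $\operatorname{softmax}(z)-p$. Its entries sum to zero, and $z$ differs from $\log\operatorname{softmax}(z)$ by a constant vector. Hence, for any schedule,

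$$
w_t\,\mathrm{gap}_t(u)=w_t\,\mathbb E_{P_t}\langle p^t-p^+,\log p^t-\log p^*\rangle+\sum_{j<t}\mathbb E_{P_j}\langle p^t-p^{t-1},\log p^t-\log p^*\rangle.\tag{5}
$$

**Proof of Theorem 1(1).** Here all $w_t=1$. Let $\delta_1=1$ and $\delta_{t+1}=1-e^{-\delta_t}$. This sequence is positive and decreases to zero. By induction, $R_t=e^{1-\delta_t}$, so $R_t$ increases to $e$. Put $\Psi_0=0$ and

$$
\Psi_t=\sum_{j\le t}\mathbb E_{P_j}\big[\mathrm{KL}(p^t\|p^*)+\delta_t\,q(f_t)\big].
$$

Apply the first inequality of Lemma 1, with $\delta=\delta_{t-1}$, on each task $j<t$. Apply the second on task $t$, noting that $\delta_t\le1$. By (5),

$$
\Psi_t\le\Psi_{t-1}+L_{\rm con}(u;P_t)+\mathrm{gap}_t(u).
$$

Thus $\Psi_T\le L_{\rm test}(u)+\sum_t\mathrm{gap}_t(u)$. Next, apply (4) to the pair $(p^T,p^*)$ with $a=1-\delta_T$, and use $q(u)\le\ell(u)$:

$$
q(f_T)\le\mathrm{KL}(p^T\|p^*)+\delta_T\,q(f_T)+(R_T-1)\ell(u).\tag{6}
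$$

Summing over tasks gives $\mathrm{Err}(f_T)\le\Psi_T+(R_T-1)L_{\rm test}(u)$, which proves the first bound. On a closed class, the gaps are nonpositive for all $u\in\mathcal F$, and we take the infimum over $u$. ∎

**Proof of the upper bound in Theorem 2.** Let $u\in\mathcal F$ and $\Phi_t=\sum_{j\le t}\mathbb E_{P_j}\mathrm{KL}(p^t\|p^*)$. Insert (3) into (5), use $\mathrm{gap}_t(u)\le0$, and drop the nonnegative terms $\mathrm{KL}(p^{t-1}\|p^t)$. This gives

$$
\min(1,w_t)\,\Phi_t\le\Phi_{t-1}+w_t\big(L_{\rm con}(u;P_t)-L_{\rm con}(f_t;P_t)\big).\tag{7}
$$

Consequently, $\Phi_t\le\max(1,1/w_t)\Phi_{t-1}+\max(1,w_t)L_{\rm con}(u;P_t)$, and so $\Phi_T\le\Gamma_TL_{\rm test}(u)$. Now (4), applied to $(p^T,p^*)$ with $a=\log(1+\Gamma_T)$, yields

$$
\log(1+\Gamma_T)\,\mathrm{Err}(f_T)\le\Phi_T+\Gamma_T\,\mathrm{Err}(u)\le2\Gamma_TL_{\rm test}(u).
$$

Take the infimum over $u$. ∎

**Proof of Corollary 1.** With $w_t=1$, inequality (7) gives $\Phi_T\le L_{\rm test}(u)-\mathrm{OPT}+\Delta$. Let $d=\ell(f_T)-\ell(u)=\log(p^*_0/p^T_0)$. Each summand in

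$$
\mathrm{KL}(p^T\|p^*)=\sum_i\big(p_i^T\log(p_i^T/p_i^*)-p_i^T+p_i^*\big)
$$

is nonnegative. The summand with $i=0$ equals $p_0^T(e^d-1-d)$, which is at least $e^{-\ell_{\max}}\max(d,0)^2/2$. By Cauchy–Schwarz, $L_{\rm test}(f_T)-L_{\rm test}(u)\le\sqrt{2e^{\ell_{\max}}T\Phi_T}$. Let $L_{\rm test}(u)$ tend to $\mathrm{OPT}$. ∎

## C Proofs of the Lower Bounds

### C.1 Realizing a set of logits by encoders

Let $I_1,\dots,I_T$ be disjoint finite sets of coordinates, with union $I$. We say that task $t$ *owns* $I_t$. Let $Z\subset\mathbb R^I$ be nonempty and compact, and let $\eta>0$.

Choose $N\ge2$ with $Q=\binom N2\ge\max_t|I_t|$, and $B>0$ with $TQe^{-B}\le\eta$. Give each task $N$ classes of one point each, using different points for different tasks. A tuple is drawn by choosing a uniform ordered pair of distinct classes. The first supplies the anchor and the positive, and the second supplies the negative. Assign the coordinates in $I_t$ to distinct unordered pairs of points of task $t$. We also create one *idle task*, which owns no coordinates.

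For $z\in Z$, define a symmetric matrix $A(z)$ indexed by all the points. Its entry is $z_i$ at the pair assigned to $i$, it is $-B$ at each unassigned pair within a task, and it is zero elsewhere. For all sufficiently small $\tau$, every matrix $\mathrm{Id}+\tau A(z)$ is positive definite with unit diagonal, and hence is the Gram matrix of an encoder. Let $\mathcal F$ consist of all encoders with these Gram matrices. If $Z$ is convex, then $\mathcal F$ is closed, because $A$ is affine.

Put $\varepsilon=e^{-1/\tau}$ and

$$
\phi_\varepsilon(s)=\varepsilon^{-1}\log(1+\varepsilon e^s),\qquad D_\varepsilon(s,y)=\phi_\varepsilon(s)-\phi_\varepsilon(y)-\phi_\varepsilon'(y)(s-y).
$$

The function $\phi_\varepsilon$ is increasing and strictly convex. As $\tau\to0$, both $\phi_\varepsilon$ and $\phi_\varepsilon'$ converge to $\exp$, uniformly on compact sets.

On pair $i$, the negative has logit $z_i-1/\tau$. Thus $\ell=\varepsilon\phi_\varepsilon(z_i)$ and $q=\varepsilon\phi'_\varepsilon(z_i)$. The distillation loss from a teacher with coordinate $y_i$ is $\varepsilon D_\varepsilon(z_i,y_i)$, plus a term independent of $z_i$.

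From now on, we measure losses in units of $\varepsilon/Q$, which does not affect ratios. Up to an additive constant, the training loss with teacher $y$ is

$$
J_t(z)=\sum_{i\in I_t}\phi_\varepsilon(z_i)+\lambda_t\sum_{j<t}k_{tj}\sum_{i\in I_j}D_\varepsilon(z_i,y_i).\tag{8}
$$

With sums over the coordinates of the presented tasks, we also have

$$
\mathrm{Err}(z)\ge\sum_i\phi_\varepsilon'(z_i),\qquad L_{\rm test}(z)\le\sum_ie^{z_i}+\eta.\tag{9}
$$

### C.2 Proof of Theorem 1(2)

Fix $0<r<R_T$ and $\eta>0$. We construct $T$ encoders whose errors on one pair of the first task increase to $r$. Each later task rules out the current encoder, and distillation makes the learner prefer the next one to a comparator of loss close to one.

**Step 1: a scalar sequence.** Let $s_t=\log R_t$, so that $s_1=0$ and $s_t=e^{s_{t-1}-1}\in(0,1)$ for $t\ge2$. Put $a_T=r$ and $a_{t-1}=s_ta_t$. Then $0=a_0<a_1<\dots<a_T$, and for $t\ge2$,

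$$
\log a_{t-1}-s_{t-1}=\log a_t-1.\tag{10}
$$

We claim that

$$
U_t:=\sum_{j\le t}(a_j-a_{j-1})\log a_j=a_t(\log a_t-s_t).
$$

This is clear for $t=1$. If it holds for $t-1$, then (10) gives $U_t=a_{t-1}(\log a_t-1)+(a_t-a_{t-1})\log a_t=a_t\log a_t-s_ta_t$.

Every $U_t$ is negative. For $t=T$, this holds because $r<R_T$. For $t<T$, it follows from (10) and $a_{t+1}<e$. Choose $\zeta>0$ so small that $b_t=-U_t-t\zeta$ is positive for $1\le t\le T$, and put $b_0=0$. Then

$$
(a_t-a_{t-1})\log a_t+(b_t-b_{t-1})=-\zeta.\tag{11}
$$

**Step 2: nested polygons.** For $\Lambda>0$, define points of $\mathbb R^2$ by

$$
v^t=\big(\log a_t,\ \log(b_t/\Lambda)\big),\qquad v^*=(0,-\Lambda).
$$

Let $C_t=\operatorname{conv}\{v^t,\dots,v^T,v^*\}$ and

$$
G_t(v)=e^{v_1}+e^{v_2}-a_{t-1}v_1-(b_{t-1}/\Lambda)v_2 .
$$

The gradient of $G_t$ at $v^t$ is $n^t=(a_t-a_{t-1},\,(b_t-b_{t-1})/\Lambda)$. As $\Lambda\to\infty$, identity (11) gives $\langle n^t,v^*-v^t\rangle\to\zeta$. For $s>t$, we have $\langle n^t,v^s-v^t\rangle\to(a_t-a_{t-1})\log(a_s/a_t)>0$.

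Fix $\Lambda$ so large that all these inner products are positive and $e^{-\Lambda}\le\eta$. By convexity, $v^t$ is then the unique minimizer of $G_t$ on $C_t$.

**Step 3: the instance.** Task 1 owns two coordinates $v=(v_1,v_2)$, and task $t\ge2$ owns one coordinate $h_t$. Use Section C.1 with $N=3$. For $H>0$, let $Z$ consist of all $(v,h_2,\dots,h_T)$ for which some probability vector $\alpha$ on $\{1,\dots,T,*\}$ satisfies

$$
v=\sum_s\alpha_sv^s,\qquad -B+H\sum_{s=1}^{t-1}\alpha_s\le h_t\le H\quad(2\le t\le T).
$$

This set is compact and convex. It contains $(v^*,-B,\dots,-B)$, so (9) gives $\mathrm{OPT}\le1+3\eta$.

Present the tasks in order, with one exception. If the learner has $h_t>2$ just after some task $t\ge2$, we *stop* and present the idle task in all remaining rounds. For a deterministic learner, this procedure defines a fixed task sequence.

Consider a sequence of such instances with $H\to\infty$ and $\tau\to0$, where each $\tau$ is small enough for Section C.1. After passing to a subsequence, either every instance stops or none does.

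Suppose that every instance stops. In an idle round, the training loss is a positive combination of divergences from the teacher, so the coordinates of all presented tasks stay unchanged. Hence $\mathrm{Err}(f_T)\ge\phi_\varepsilon'(2)\to e^2>r$.

Suppose that no instance stops. Let $y^t\in C_1$ be the $v$-part of the learner's point after task $t$. For $t\ge2$, the bound $h_t\le2$ forces $\sum_{s<t}\alpha_s\le(B+2)/H$. Therefore the distance from $y^t$ to $C_t$ tends to zero.

In round $t\ge2$, compare the learner's point with the point that has $v=v^t$, keeps the teacher's $h_j$ for $j<t$, and has $h_t=-B$ and $h_j=H$ for $j>t$. This point lies in $Z$. It minimizes every term of (8) other than the distillation term of task 1. Since $\lambda_tk_{t1}>0$, the optimality of the learner's point implies

$$
\sum_{i=1}^2D_\varepsilon(y_i^t,y_i^{t-1})\le\sum_{i=1}^2D_\varepsilon(v_i^t,y_i^{t-1}).
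$$

This inequality does not involve the coefficients. In round 1, we similarly have $\sum_i\phi_\varepsilon(y_i^1)\le\sum_i\phi_\varepsilon(v_i^1)$.

We now show by induction that $y^t\to v^t$. All the $y^t$ lie in the fixed compact set $C_1$. If $t=1$, or if $y^{t-1}\to v^{t-1}$, the preceding inequalities show that every limit point $y$ of $y^t$ satisfies $G_t(y)\le G_t(v^t)$. Since $y\in C_t$, Step 2 gives $y=v^t$. It follows that $\mathrm{Err}(f_T)\ge\phi_\varepsilon'(y_1^T)\to r$.

In both cases, the competitive ratio is at least $r/(1+3\eta)$. Let $r\uparrow R_T$ and $\eta\downarrow0$. ∎

### C.3 Proof of the lower bound and uniqueness in Theorem 2

Write $\mu_t=\max(1,1/w_t)$. A *plan* is a nonempty finite set $\mathcal A$ of coordinates, in which each $i$ has an owner $o(i)\in[T]$ and positive values $a_i^t$ for $o(i)\le t\le T$, nondecreasing in $t$. Its costs and balances are

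$$
c_t=w_t\sum_{o(i)=t}a_i^t\log a_i^t+\sum_{o(i)<t}(a_i^t-a_i^{t-1})\log a_i^t,\qquad \beta_0=0,\quad\beta_t=\mu_t(\beta_{t-1}-c_t).
$$

**Lemma 2.** *If a plan has $\beta_t\ge0$ for all $t\le T$, then $\rho_T(\lambda)\ge|\mathcal A|^{-1}\sum_{i\in\mathcal A}a_i^T$.*

*Proof.* Fix $\eta>0$. We first choose numbers $b_j^t$ for $1\le j\le t\le T$, and write

$$
d_t=w_tb_t^t+\sum_{j<t}(b_j^t-b_j^{t-1}).
$$

If $w_t<1$, set $b_t^t=\beta_t$. If $w_t\ge1$, set $b_1^t=\beta_t$. Set the other $b_j^t$ to zero. In both cases, $d_t=\beta_t/\mu_t-\beta_{t-1}=-c_t$. Now add the same small positive number to every $b_j^t$, so that all are positive and

$$
c_t+d_t<\frac\eta{T+1}\log\frac{T+1}t\qquad(1\le t\le T).\tag{12}
$$

Besides $\mathcal A$, introduce a *clock* coordinate owned by task 1, and one *reserve* coordinate owned by each task $j$. Define points $z^1,\dots,z^T,z^*$ as follows.

| Coordinate | Value in $z^t$, if its owner is at most $t$ | Value in $z^*$ |
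|---|---|---|
| $i\in\mathcal A$ | $\log a_i^t$ | $0$ |
| clock | $\log(\eta t/(T+1))$ | $\log\eta$ |
| reserve $j$ | $\log(b_j^t/\Lambda)$ | $-\Lambda$ |

In $z^t$, every coordinate with owner $j>t$ has the value $H_j$, to be chosen below. Let $Z$ be the convex hull of these $T+1$ points.

As $\tau\to0$, the gradient of $w_tJ_t$ at $z^t$, with teacher $z^{t-1}$, tends to a vector $n^t$. Its entries are $w_te^{z_i^t}$ on coordinates owned by $t$, $e^{z_i^t}-e^{z_i^{t-1}}$ on coordinates with earlier owners, and zero elsewhere. We arrange that $\langle n^t,z-z^t\rangle>0$ for each of the other $T$ points $z$.

- For $z=z^*$, the inner product tends to $-c_t-d_t+\frac\eta{T+1}\log\frac{T+1}t$ as $\Lambda\to\infty$. This is positive by (12).
- For $z=z^s$ with $s>t$, the coordinates in $\mathcal A$ contribute a nonnegative amount. The clock contributes $\frac\eta{T+1}\log\frac st>0$, and the reserves contribute $O(1/\Lambda)$.
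- For $z=z^s$ with $s<t$, the coordinates owned by $t$ contribute $w_t\sum_{i\in I_t}e^{z_i^t}(H_t-z_i^t)$, where $I_t\ne\varnothing$. Among the $H_j$, the other terms involve only those with $j<t$.

The first two cases do not involve the $H_j$. We therefore fix a large $\Lambda$, with $Te^{-\Lambda}\le\eta$, and then choose $H_2,\dots,H_T$ sufficiently large in that order.

These finitely many strict inequalities also hold for the exact gradients once $\tau$ is small. Since $J_t$ is convex, $z^t$ is then its unique minimizer on $Z$. By induction, the learner visits exactly $z^1,\dots,z^T$. By (9), $\liminf_{\tau\to0}\mathrm{Err}(f_T)\ge\sum_{i\in\mathcal A}a_i^T$, while $\mathrm{OPT}\le L_{\rm test}(z^*)\le|\mathcal A|+3\eta$. Let $\eta\downarrow0$. ∎

**The lower bound.** Write $\Gamma=\Gamma_T\ge1$ and $x=\Gamma/(e\log(1+\Gamma))$. Since $x<1+\Gamma$, we have $x\log x<\Gamma/e$.

Let $t_0$ attain the maximum that defines $\Gamma$. Take a coordinate with owner $t_0$ and constant value $1/e$. Its only nonzero cost is $-w_{t_0}/e$, in round $t_0$. Because $\mu_tw_t=\max(1,w_t)$, this coordinate alone gives nonnegative balances and $\beta_T=\Gamma/e$. Add a second coordinate as follows.

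- If $w_T<1$, give it owner $T$ and value $x$. This subtracts $\mu_Tw_Tx\log x=x\log x$ from $\beta_T$.
- If $w_T\ge1$, give it owner 1, a constant value $\xi\in(0,\min(1,x))$ before round $T$, and value $x$ in round $T$. Its first cost is negative and only raises the balances. Its last cost is $(x-\xi)\log x<\Gamma/e$, and $\mu_T=1$.

All balances remain nonnegative, so Lemma 2 gives $\rho_T(\lambda)\ge x/2$.

**Uniqueness.** Theorem 1 shows that $\lambda_t=t-1$ has ratio below $e$. Conversely, suppose that $w_j\ne1$ for some $j\ge2$, and put $\chi=\max(w_j,1/w_j)>1$. Choose $\xi\in(0,1)$ with $(\chi-1)\log(1/\xi)>1$.

Use a single coordinate, owned by task $j$ if $w_j>1$ and by task 1 otherwise. Hold its value at $\xi$ through round $j$. The balances so far are nonnegative, and $\beta_j\ge\chi\xi\log(1/\xi)$. The function

$$
F(a)=\chi\xi\log(1/\xi)-\int_\xi^a\log y\,dy=(\chi-1)\xi\log(1/\xi)-\xi+a(1-\log a)
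$$

is positive on $[\xi,e]$, and hence on $[\xi,r]$ for some $r>e$.

Raise the value from $\xi$ to $r$ in equal steps over rounds $j+1,\dots,T$. The partial sums of the costs of these rounds are Riemann sums, which approximate the integrals above uniformly as $T\to\infty$. For large $T$, therefore, $\beta_j-\sum_{s=j+1}^tc_s>0$ for all $j\le t\le T$. Since every $\mu_s\ge1$, induction shows that $\beta_t$ is at least this quantity. Lemma 2 gives $\rho_T(\lambda)\ge r>e$. ∎

### C.4 Proof of Proposition 1

Let $a=2r+2$ and $\eta=1/3$. Task 1 owns two coordinates and task 2 owns one. Apply Section C.1, keeping one encoder for each of the three points

$$
z^1=(-\log4,\,-\log4,\,\log a),\qquad z^2=(\log a,\,-\log4,\,-B),\qquad z^*=(0,\,-\Lambda,\,-B).
$$

As $\tau\to0$, their values of $J_1$ tend to $1/2$, $a+1/4$ and $1+e^{-\Lambda}$. So the learner first chooses $z^1$.

With teacher $z^1$, the limiting distillation term in (8) is independent of $\Lambda$ at $z^2$, and is at least $(\Lambda-\log4-1)/4$ at $z^*$. These two points have the same contrastive loss on task 2. For large $\Lambda$ and then small $\tau$, the learner therefore prefers $z^2$ to $z^*$ for every $\lambda_2>0$. It ends at $z^1$ or $z^2$, and both have limiting error at least $a>2r$. Since $\mathrm{OPT}\le2$, the claim follows. ∎

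### C.5 Proof of Proposition 2

Let $\theta_t$ be the parameter of $f_t$. The negative's logit is $2\theta-2$ on the first $N$ tasks and $-\nu\theta$ on the others. Hence $\theta_1=\dots=\theta_N=0$.

For $t>N$, the derivative of the contrastive loss in $\theta$ is at most $-\nu/(1+e)<-\nu/4$. Each distillation term is convex, has derivative zero at $\theta_{t-1}$, and has second derivative at most one. Thus $L_t$ is strictly decreasing for $\theta\le\theta_{t-1}+\nu/(4\bar\lambda)$. It follows that $\theta_t\ge\min(1,\theta_{t-1}+1/N)$, so $\theta_T=1$. The two points of each early task then have inner product one.

The loss of each late task varies by at most $\nu/2$ over $\theta\in[0,1]$. Comparing with $\theta=0$ gives

$$
L_{\rm test}(f_T)-\mathrm{OPT}\ge N\big(\log2-\log(1+e^{-2})\big)-N\nu/2\ge0.28\,T-2\bar\lambda .
$$

The point $\theta=0$ also shows that $\Delta\le N\nu/2=2\bar\lambda$. For $\lambda_t=t-1$, Corollary 1 bounds the excess loss by $\sqrt{4(1+e^2)\bar\lambda T}\le6\sqrt{\bar\lambda T}$. ∎

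## D Proof of Theorem 3

**Width.** The objective in step 2 depends on $f$ only through a vector of at most $K(n+m)$ logits. For any finite concatenation, this vector lies in the convex hull of the logit vectors of $\mathcal G$. By Carathéodory's theorem, it is also attained in $\mathcal F_W$. So $f_t$ minimizes the objective over the closed class $\bigcup_{W'}\mathcal F_{W'}$, and its empirical gap toward any $u$ in that class is nonpositive.

**The potential on the buffer.** Fix such a $u$, and define

$$
\psi_t(\omega)=\mathrm{KL}\big(p(f_t;\omega)\,\|\,p(u;\omega)\big)+\delta_t\,q(f_t;\omega)-\ell(u;\omega).
$$

The positives of buffered tuples are used only in this analysis. Write $\mathbb E_S$ for the average over a list $S$. Lemma 1 and the empirical version of (5) give

$$
\mathbb E_{S_t}\psi_t+(t-1)\,\mathbb E_{\mathcal M_{t-1}}\psi_t\le(t-1)\,\mathbb E_{\mathcal M_{t-1}}\psi_{t-1},
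$$

where the buffer terms are absent for $t=1$.

The randomness of step 3 is drawn after $f_t$ is fixed. Conditionally on everything before that step, the expectation of $t\,\mathbb E_{\mathcal M_t}\psi_t$ is exactly the left side of this inequality. By induction, $\mathbb E[\mathbb E_{\mathcal M_T}\psi_T]\le0$. Inequality (6) reads $q(f_T)\le\psi_T+R_T\ell(u)$, so

$$
\mathbb E\big[\mathbb E_{\mathcal M_T}q(f_T)\big]\le R_T\,\mathbb E\big[\mathbb E_{\mathcal M_T}\ell(u)\big].\tag{13}
$$

**Generalization.** The last overwrite times of the slots are independent and uniform on $[T]$. Given these times and the injections, the slots hold sample points with distinct indices, which are independent. Hence $\mathcal M_T$ consists of $m$ independent draws $\omega_1,\dots,\omega_m$ from $\bar P$. In particular, the right side of (13) equals $R_TL_{\rm test}(u)/T$. By symmetrization,

$$
\mathbb E\big[\mathbb E_{\bar P}\,q(f_T)-\mathbb E_{\mathcal M_T}q(f_T)\big]\le\frac2m\,\mathbb E\sup_{f\in\mathcal F_W}\sum_{i=1}^m\sigma_i\,q(f;\omega_i).\tag{14}
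$$

We use the contraction inequality of Maurer (2016). It states that if $h:\mathbb R^K\to\mathbb R$ is $L$-Lipschitz in the Euclidean norm, then for any class of $\mathbb R^K$-valued functions $z$,

$$
\mathbb E\sup_z\sum_i\sigma_ih(z(\omega_i))\le\sqrt2\,L\;\mathbb E\sup_z\sum_{i,l}\sigma_{il}\,z_l(\omega_i).
$$

As a function of $(z_1,\dots,z_K)$, the error $q$ has gradient $(p_0p_l)_{l=1}^K$, whose norm is at most $p_0(1-p_0)\le1/4$. So we may take $L=1/4$. The resulting expression is linear in the logits, so its supremum over $\mathcal F_W$ equals its supremum over $\mathcal G$. The right side of (14) is therefore at most $\mathfrak R_m(\mathcal G)/(\sqrt2\,\tau)$. Adding (13) and (14) and taking the infimum over $u$ completes the proof. ∎
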